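# The parsimonious property of cut covering problems with Steiner vertices: a necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

A cut covering linear program has the *parsimonious property* if, for all costs obeying the triangle inequality, its value is unchanged when the degree of every vertex is fixed at its requirement. Bertsimas and Teo, and later Király, gave sufficient conditions based on supermodular-type inequalities. We find the exact condition for all symmetric nonnegative requirement functions that have a Steiner vertex, that is, a vertex of requirement zero. It consists of node subadditivity and an uncrossing condition on certain triples of cuts, each tested by linear programs of constant size. Without Steiner vertices the condition is still sufficient, and it covers strictly more functions than those earlier conditions. A second condition on triples characterizes the functions that keep the property when any number of Steiner vertices is added. For functions given by the list of their positive values, the property can be recognized in polynomial time if there is a Steiner vertex, while the general recognition problem is coNP-complete. As an application, we show that the property holds whenever the requirements of all cuts are within a factor 4/3 of one another, and that 4/3 is best possible.

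## 1 Introduction

Let $(V,E)$ be a complete graph. A *requirement function* is a function $f:2^V\to\mathbb R_+$ with $f(\emptyset)=0$ and $f(S)=f(V\setminus S)$ for all $S$. For $D\subseteq V$ we study the linear program

$$
\begin{aligned}
Z_f(D)=\text{minimize}\quad&\sum_{e\in E}c_ex_e\\
\text{subject to}\quad&x(\delta(v))=f(v),&&v\in D,\\
&x(\delta(S))\ge f(S),&&S\subseteq V,\\
&x_e\ge0,&&e\in E.
\end{aligned}
$$

Here $\delta(S)$ is the set of edges with exactly one end in $S$, and $f(v)$ abbreviates $f(\{v\})$. The feasible region is $P_f(D)$, and $Z_f(D)=+\infty$ if it is empty. The standard relaxations of the Steiner tree, traveling salesman, $T$-join and survivable network design problems have this form.

A *metric* is a nonnegative cost vector that obeys the triangle inequality. We say that $f$ is *parsimonious on $D$* if $Z_f(D)=Z_f(\emptyset)$ for every metric. If this holds for $D=V$, and hence for all $D$, then $f$ has the *parsimonious property*.

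Goemans and Bertsimas [6] discovered the property for survivable network design. To state its generalization, call a vertex $v$ *subadditive* if $f(S\cup\{v\})\le f(S)+f(v)$ whenever $v\notin S$. Call a pair of sets $S,T$ *quasi-supermodular* (QS) if

$$f(S)+f(T)\le\max\{f(S\cap T)+f(S\cup T),\ f(S\setminus T)+f(T\setminus S)\}.$$

**Theorem 1 [Bertsimas and Teo [3, Theorem 3]]** *If every vertex is subadditive and every intersecting pair of sets is QS, then $f$ has the parsimonious property.*

Bertsimas and Teo also treat *2-QS* functions, for which any three mutually crossing sets include a QS pair. For these they remove the degree constraints at vertices of requirement zero that are subadditive [3, Theorem 9]. The most general sufficient condition we know of is due to Király [10]. He proved parsimony at subadditive vertices for *semi-skew-supermodular* functions, whose definition we recall in Section 2. They include the maximum of two QS functions, a case recently applied to multicommodity flows by Liu, Li and Li [11]. In the other direction, Bertsimas and Teo show by examples that neither hypothesis of Theorem 1 can simply be dropped, and Theis [13] gives a necessary condition for certain relaxations of the traveling salesman polytope. None of these results is a characterization.

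Our aim is to determine exactly when the property holds. A vertex with $f(v)=0$ is a *Steiner vertex*. Adding a set $W$ of new Steiner vertices to $f$ gives the function $f_W(S)=f(S\cap V)$ on $V\cup W$. Our results are as follows.

1. We introduce two conditions on triples of cuts, Condition T and the stronger Condition X. If $f$ satisfies Condition T, then it is parsimonious on $D$ if and only if every vertex of $D$ is subadditive. This strictly extends the sufficient conditions of [3] and [10].

2. We prove that these conditions are exact in the presence of Steiner vertices. For $|W|=1$, the function $f_W$ has the parsimonious property if and only if all vertices are subadditive and $f$ satisfies Condition T. For $|W|\ge2$ the same holds with Condition X. This characterizes the property for every requirement function that has a Steiner vertex.

3. We show why the case without Steiner vertices is different. There Condition T is not necessary. When $f$ is given by the list of its positive values, recognizing the property is coNP-complete, although it is polynomial if $f$ has a Steiner vertex.

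4. We prove that $f$ has the parsimonious property whenever the requirements of all cuts are within a factor $4/3$ of one another. No supermodularity is assumed, and the constant is sharp.

Section 2 defines the two conditions and compares them with the earlier ones. Section 3 proves the characterization. Section 4 deals with recognition, and Section 5 contains applications. The proofs use only linear programming duality and, in Section 4, standard facts of complexity theory.

## 2 Reducible triples of cuts

A *cut* is a partition of $V$ into two nonempty sides, and we name it by either side. Let $\delta_S$ be the incidence vector of $\delta(S)$, with $\delta_S(u,u)=0$. A *packing* $y$ assigns a nonnegative weight to every cut. Its *load*, *value* and *size* are

$$\ell_y=\sum_Sy(S)\delta_S,\qquad f(y)=\sum_Sy(S)f(S),\qquad |y|=\sum_Sy(S).$$

By linear programming duality,

$$Z_f(\emptyset)=\max\{f(y):\ \ell_y\le c\}.\tag{1}$$

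A packing that attains this maximum is *optimal*. The degree constraints at added Steiner vertices delete all edges at these vertices. Hence, for costs on $V\cup W$ and their restriction to $V$,

$$Z_{f_W}(D\cup W)=Z_f(D)\qquad(D\subseteq V).\tag{2}$$

Consider three cuts, with chosen sides $A_1,A_2,A_3$. Give each vertex the *label* in $\{0,1\}^3$ that records which of these sets contain it. The vertices with a given label form a *cell*. The metric

$$h=\delta_{A_1}+\delta_{A_2}+\delta_{A_3}$$

is the distance between labels in the graph of the cube. The eight cells fall into two *parity classes*, with labels $\{000,011,101,110\}$ and $\{111,100,010,001\}$.

Two cuts *cross* if each side of one meets each side of the other. A triple is *crossing* if its cuts cross pairwise. It is *tetrahedral* if all four cells of some parity class are nonempty. These notions do not depend on the chosen sides, and every tetrahedral triple is crossing.

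**Lemma 2** *A crossing triple that is not tetrahedral has exactly six nonempty cells $H_0,\dots,H_5$. They can be ordered around a hexagon so that $h$ is the distance along the hexagon and $A_1,A_2,A_3$ are the three cuts with three consecutive cells on each side.*

**Proof:** A triple is crossing exactly when no two adjacent labels both have empty cells. If it is not tetrahedral, each parity class has an empty cell. Two nonadjacent labels of different parity are antipodal, and every other label is adjacent to one of them. So exactly two cells are empty, and we may take their labels to be $000$ and $111$. The hexagon is $100,110,010,011,001,101$. □

We call such a triple *hexagonal*.

Let $\chi$ be the packing with weight 1 on each of $A_1,A_2,A_3$ and weight 0 elsewhere. A crossing triple is **reducible** if there is a packing $y\ne\chi$ with

$$\ell_y\le h\qquad\text{and}\qquad f(y)\ge f(A_1)+f(A_2)+f(A_3).$$

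Such a $y$ is a *reduction*. Equivalently, the triple is reducible if $\chi$ is not the unique optimal packing for the costs $h$. Since $h$ vanishes inside each cell, a reduction uses only unions of cells. Reducibility is thus a question about a linear system with at most 127 variables and at most 28 load constraints.

**Condition T:** Every tetrahedral triple is reducible.

**Condition X:** Every crossing triple is reducible.

**Proposition 3** *A crossing triple is reducible in each of the following cases:*

*(i) one of its cuts has requirement zero;*

*(ii) two of the sets $A_1,A_2,A_3$ form a QS pair;*

*(iii) the requirements of the four cells of some parity class sum to at least $f(A_1)+f(A_2)+f(A_3)$.*

**Proof:** In case (i), drop that cut from $\chi$. In case (ii), replace the pair $S,T$ by $S\cap T,\,S\cup T$ or by $S\setminus T,\,T\setminus S$. Neither replacement increases any load. In case (iii), put weight 1 on each nonempty cell of the class. The load is then 2 between two cells of the class, 1 between a cell of the class and a cell outside it, and 0 otherwise. So it is at most $h$. In each case some $A_i$ receives weight zero, so the packing differs from $\chi$. □

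Király's semi-skew-supermodular functions are those for which every three sets satisfy (i), (ii) or (iii). Therefore QS, 2-QS and semi-skew-supermodular functions all satisfy Condition X.

### 2.1 Examples

The following examples show that both conditions go beyond these classes. In each, $f(S\cup\{v\})\le\max f\le f(S)+f(v)$ for nonempty $S\not\ni v$, so every vertex is subadditive.

**Condition T without Condition X.** Partition $V$ into six nonempty sets $H_0,\dots,H_5$, arranged around a hexagon. Let $f=4$ on the three cuts with three consecutive sets on each side, and $f=3$ on all other cuts. Every tetrahedral triple satisfies Proposition 3(iii), so Condition T holds.

The hexagonal triple of requirement 4 is not reducible. Indeed, let $y$ satisfy $\ell_y\le h$. Each cut that it uses contains at least two of the six edges of the hexagon, so $|y|\le3$. Value 12 then forces all the weight onto the three cuts of requirement 4. Each of these has weight at most 1, so $y=\chi$. In particular, $f$ is not semi-skew-supermodular.

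**Condition X without semi-skew-supermodularity.** Let $V=\{p,r,q_1,q_2,q_3\}$. Let $f=2$ on the cuts $\{p\}$, $\{r\}$ and $A_i=\{p,q_i\}$ for $i=1,2,3$, and let $f=1$ on all other cuts.

The triple $A_1,A_2,A_3$ violates (ii), since $4>\max\{3,2\}$. It violates (iii), since $6>\max\{5,2\}$. It is nevertheless reduced by weight 2 on $\{p\}$ and weight 1 on $\{r\}$.

Every other crossing triple is tetrahedral by Lemma 2, and it satisfies (iii). If it contains at most one $A_i$, its total requirement is at most 4. If it contains exactly two, say $A_1$ and $A_2$, its third cut is $\{p,r\}$ or $\{q_1,q_2\}$. Its total requirement is then 5, and $\{p\}$ is one of four nonempty cells of a parity class.

## 3 The parsimonious property

The proof has a primal part, based on the edge splitting technique of Lovász [12] as used in [6] and [3], and a dual part, based on uncrossing. We first uncross the dual solution and then apply splitting arguments to the cuts that remain.

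### 3.1 A primal criterion

Let $x\in P_f(\emptyset)$ and $v\in V$. Write $N=\{u:x_{vu}>0\}$ for the set of neighbors of $v$, and $x(v,S)=\sum_{u\in S}x_{vu}$. A set $S$ is *tight* if $x(\delta(S))=f(S)$. A set *blocks* a pair $u,u'\in N$ if it is tight and contains $u$ and $u'$ but not $v$. We allow $u=u'$. We say that $x$ is *stuck at $v$* if $x(\delta(v))>f(v)$ and every pair in $N$ is blocked.

Let $\mu$ be the sum of $\delta_S$ over all tight cuts $S$. Then $x$ is optimal for the costs $\mu$. For any packing $y$, the quantity

$$\ell_y(v,u)+\ell_y(v,u')-\ell_y(u,u')$$

is twice the weight of the cuts that separate $v$ from both $u$ and $u'$. Consequently, if $x$ is stuck at $v$, then

$$\mu(v,u)+\mu(v,u')-\mu(u,u')\ge2\qquad(u,u'\in N).\tag{3}$$

**Lemma 4** *The function $f$ is parsimonious on $D$ if and only if no $x\in P_f(\emptyset)$ is stuck at a vertex of $D$.*

**Proof:** To *split* the pair $u,u'$ by $\varepsilon$, subtract $\varepsilon$ from $x_{vu}$ and from $x_{vu'}$, and add $\varepsilon$ to $x_{uu'}$. If $u=u'$, just subtract $2\varepsilon$ from $x_{vu}$. The cuts that separate $v$ from both $u$ and $u'$ lose $2\varepsilon$, and all other cuts are unchanged. Thus an unblocked pair can be split by a small positive amount. This does not raise a metric cost, and it lowers $\sum_ex_e$. If no point is stuck at a vertex of $D$, an optimal solution with $\sum_ex_e$ minimum therefore lies in $P_f(D)$.

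Conversely, let $x$ be stuck at $v\in D$. Put $c=\mu$ on the edges not incident to $v$, and

$$c(v,t)=\min_{u\in N}\{\mu(v,u)-1+\mu(u,t)\}\qquad(t\ne v).$$

By (3) with $u=u'$, these costs are nonnegative. The definition gives $c(v,t)\le c(v,t')+c(t',t)$. If $u$ and $u'$ attain the minima for $t$ and $t'$, then (3) gives

$$c(v,t)+c(v,t')\ge\mu(t,u)+\mu(u,u')+\mu(u',t')\ge c(t,t').$$

So $c$ is a metric. Moreover $c(v,t)\ge\mu(v,t)-1$, with equality for $t\in N$. Every $x'\in P_f(D)$ therefore satisfies

$$c\cdot x'\ge\mu\cdot x'-f(v)\ge\mu\cdot x-f(v)>\mu\cdot x-x(\delta(v))=c\cdot x.$$

Hence $Z_f(D)>Z_f(\emptyset)$. □

The next lemma handles functions whose positive cuts are already uncrossed. Part (ii) is in substance the sufficiency half of the Karzanov–Lomonosov locking theorem [9]; see also [5, 8]. Families with no tetrahedral triple are the *weakly compatible* split systems of Bandelt and Dress [1], and part (i) is a primal counterpart of the description of their tight spans in [4]. We include a common proof.

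**Lemma 5** *Let $g$ be a requirement function on $V$, and let $\mathcal F$ be the family of cuts on which it is positive. Then $g_W$ is parsimonious on $W$ in each of the following cases:*

*(i) $|W|=1$ and $\mathcal F$ contains no tetrahedral triple;*

*(ii) $\mathcal F$ contains no crossing triple.*

**Proof:** Suppose that $x\in P_{g_W}(\emptyset)$ is stuck at $w\in W$, and fix a neighbor $r\in N$. Let $\mathcal M$ consist of the maximal tight sets that contain $r$ but not $w$. Since $x$ is stuck, $\mathcal M$ covers $N$. For $S\in\mathcal M$,

$$x(\delta(S))=g_W(S\cup\{w\})\le x(\delta(S\cup\{w\}))=x(\delta(S))+x(\delta(w))-2x(w,S).$$

Thus $x(w,S)\le\frac12x(\delta(w))$. Any two members of $\mathcal M$ share $r$, so two members cannot cover $N$.

A minimal subfamily that covers $N$ therefore has at least three members. Let $A_1,A_2,A_3$ be three of them. By minimality, there are $u_1,u_2,u_3\in N$ with $u_i\in A_j$ only for $j=i$. Also $g(A_i\cap V)=x(\delta(A_i))\ge x_{wr}>0$, so each $A_i\cap V$ belongs to $\mathcal F$.

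In case (i), the vertices $r,u_1,u_2,u_3$ lie in $V$. Their labels are $111,100,010,001$, so $\mathcal F$ has a tetrahedral triple. This is a contradiction.

In case (ii), two of the sets, say $A=A_1$ and $B=A_2$, have traces on $V$ that do not cross. Suppose first that one trace contains the other. Then

$$g_W(A\cap B)+g_W(A\cup B)=g_W(A)+g_W(B).$$

Submodularity of the cut function shows that $A\cup B$ is tight, contrary to the maximality of $A$. Otherwise the traces are disjoint or cover $V$. Using the symmetry of $g$ in the latter case, we obtain

$$g_W(A\setminus B)+g_W(B\setminus A)=g_W(A)+g_W(B)=x(\delta(A))+x(\delta(B)).$$

But $r\in A\cap B$ and $w\notin A\cup B$, so

$$x(\delta(A\setminus B))+x(\delta(B\setminus A))\le x(\delta(A))+x(\delta(B))-2x_{wr}.$$

This contradicts feasibility. Lemma 4 completes the proof. □

### 3.2 A dual criterion

For QS functions, some optimal packing has no two crossing cuts. Conditions T and X correspond exactly to two weaker structures.

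**Lemma 6** *Condition T holds if and only if, for every $c\ge0$, some optimal packing has no tetrahedral triple in its support. Condition X holds if and only if, for every $c\ge0$, some optimal packing has no crossing triple in its support.*

**Proof:** For the "if" statements, take $c=h$ for the given triple. An optimal packing that does not contain this triple is a reduction.

For the converses, fix $c$. The optimal packings form a nonempty polytope. Choose one, $z$, with minimum total load $\sum_e\ell_z(e)$ and, subject to this, with maximum size. It suffices to show that no crossing triple in the support of $z$ is reducible.

Suppose that $A_1,A_2,A_3$ is such a triple and that $y$ is a reduction. For small $\varepsilon>0$, the packing $z+\varepsilon(y-\chi)$ is optimal. The choice of $z$ therefore gives

$$\ell_y=h\qquad\text{and}\qquad|y|\le3.$$

We show that $y=\chi$, which is a contradiction.

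Since $\ell_y=h$, every cut in the support of $y$ is a union of cells. Such a cut also contains at most one edge of any path whose $h$-length equals the distance between its ends. Indeed, a cut that contained two of its edges would make the total load along the path exceed the load between its ends.

*Hexagonal case.* Any three consecutive edges of the hexagon form a shortest path. A cut in the support contains at least two edges of the hexagon, so it contains exactly two opposite edges. It is therefore one of the $A_i$. Every edge of the hexagon has load 1, so $y=\chi$.

*Tetrahedral case.* Let $K_1,\dots,K_4$ be the four nonempty cells of a parity class. They are at mutual distance 2. Any other nonempty cell is at distance 1 from three of them. By the observation on shortest paths, a cut in the support places that cell on the same side as the majority of these three. Such a cut is therefore determined by the way it divides $K_1,\dots,K_4$, and it must divide them.

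The three divisions into two pairs give $A_1,A_2,A_3$. Let their weights be $p_1,p_2,p_3$. Let $s_i$ be the weight of the cut in the support that separates $K_i$ from the other three, with $s_i=0$ if there is none. Add the load equations for the two pairs that $A_1$ keeps together. This gives

$$s_1+s_2+s_3+s_4+2(p_2+p_3)=4.$$

The analogous equations for $A_2$ and $A_3$ show that $p_1=p_2=p_3=p$ for some $p$. Then $s_i+s_j=2-2p$ for all $i\ne j$, so every $s_i$ equals $1-p$. Now $|y|=4-p\le3$ and $s_i\ge0$ force $p=1$. Hence $y=\chi$. □

### 3.3 The characterization

**Theorem 7 (Parsimonious Property)** *Let $f$ be a requirement function on $V$, and let $D\subseteq V$.*

*(a) Suppose that $f$ satisfies Condition T. Then $f$ is parsimonious on $D$ if and only if every vertex of $D$ is subadditive.*

*(b) Let $|W|=1$. Then $f_W$ is parsimonious on $D\cup W$ if and only if every vertex of $D$ is subadditive and $f$ satisfies Condition T.*

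*(c) Let $|W|\ge2$. Then $f_W$ is parsimonious on $D\cup W$ if and only if every vertex of $D$ is subadditive and $f$ satisfies Condition X.*

We prove sufficiency here and necessity in Section 3.4.

**Proof of sufficiency:** (a) Suppose that $x$ is stuck at a subadditive vertex $v$. Apply Lemma 6 to the costs $\mu$, and let $y$ be an optimal packing with no tetrahedral triple. Recall that $x$ is optimal for $\mu$. By complementary slackness, every cut in the support of $y$ is tight, and $\ell_y(v,u)=\mu(v,u)$ for $u\in N$. Since $\ell_y\le\mu$, inequality (3) yields

$$\ell_y(v,u)+\ell_y(v,u')-\ell_y(u,u')\ge2\qquad(u,u'\in N).$$

For each cut in the support of $y$ take the side that avoids $v$, and let $\mathcal G$ be the family of these sides. The last inequality says that any one or two vertices of $N$ lie in a common member of $\mathcal G$.

No $S\in\mathcal G$ contains all of $N$. Otherwise

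$$x(\delta(S\cup\{v\}))=f(S)-x(\delta(v))<f(S)-f(v)\le f(S\cup\{v\}),$$

where the last step is subadditivity applied to the complement of $S\cup\{v\}$.

We now use the argument of Gilmore's criterion for conformal hypergraphs (see [2]). Let $K\subseteq N$ be a minimal set contained in no member of $\mathcal G$. Then $|K|\ge3$. Choose distinct $u_1,u_2,u_3\in K$ and sets $A_i\in\mathcal G$ with $K\setminus\{u_i\}\subseteq A_i$. Necessarily $u_i\notin A_i$. The vertices $v,u_1,u_2,u_3$ have labels $000,011,101,110$, so the triple is tetrahedral. This contradicts the choice of $y$, and Lemma 4 applies.

(b) and (c). Fix a metric on $V\cup W$. By Lemma 6, there is an optimal packing $y$ for $f$ and the restricted metric that has no tetrahedral triple in case (b), and no crossing triple in case (c). Let $g$ agree with $f$ on the support of $y$ and vanish elsewhere. Then

$$
\begin{aligned}
Z_{f_W}(\emptyset)&\ge Z_{g_W}(\emptyset)&&(g\le f)\\
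&=Z_{g_W}(W)=Z_g(\emptyset)&&\text{(Lemma 5 and (2))}\\
&\ge g(y)=f(y)=Z_f(\emptyset)&&\text{(by (1))}\\
&=Z_f(D)=Z_{f_W}(D\cup W)&&\text{(part (a) and (2)).}
\end{aligned}
$$

The reverse inequality is immediate. □

### 3.4 On the necessity of the conditions

**Proof of necessity in Theorem 7:** *Subadditivity.* Let $f$ be parsimonious on $D$, let $v\in D$, and let $v\notin S$. We may assume that $S\ne\emptyset$. Take the metric $c=\delta_S$. Give capacity $f(S)$ to one edge of $\delta(S)$, capacity 0 to its other edges, and capacity $\max f$ to all edges outside $\delta(S)$. This is feasible, because every other cut contains an edge outside $\delta(S)$. So $Z_f(\emptyset)=f(S)$.

By parsimony, some feasible $x$ has $x(\delta(S))=f(S)$ and $x(\delta(v))=f(v)$. Hence

$$f(S\cup\{v\})\le x(\delta(S\cup\{v\}))\le f(S)+f(v).$$

This proves necessity in (a). Applied to $f_W$, it gives the subadditivity claims in (b) and (c).

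*Reducibility.* Let $f_W$ be parsimonious on $W$, and let $A_1,A_2,A_3$ be a crossing triple on $V$. Suppose that we can find a metric $c$ on $V\cup W$ extending $h$, an edge set $F$ and a number $k$ such that

$$c(F)<3k,\quad\text{and}\quad|\delta(S)\cap F|\ge k\ \text{ whenever }S\cap V\in\{A_1,A_2,A_3\}.\tag{4}$$

Let $z$ be an optimal packing for $f_W$ and $c$. By parsimony, (2) and (1), its value is

$$Z_{f_W}(\emptyset)=Z_{f_W}(W)=Z_f(\emptyset)\ge f(\chi).$$

Replace each cut of $z$ by its trace on $V$, discarding the traces that are not cuts. We obtain a packing $y$ on $V$ with $\ell_y\le h$ and $f(y)\ge f(\chi)$. If $y=\chi$, then $\sum_{e\in F}\ell_z(e)\ge3k>c(F)$, which is impossible. So $y$ is a reduction.

It remains to construct $c$, $F$ and $k$. We use small configurations of the kind that also obstruct locking [9, 8].

Let the triple be tetrahedral, and let $w\in W$. Choose vertices $t_1,\dots,t_4$ from the four nonempty cells of a parity class. Add to the cube a new node adjacent to their four labels. These labels were already at mutual distance 2, so distances within the cube do not change. Place each vertex of $V$ at its label, place all of $W$ at the new node, and let $c$ be the graph distance. Let $F=\{wt_1,\dots,wt_4\}$. Each $A_i$ contains exactly two of the $t_j$. Thus (4) holds with $k=2$ and $c(F)=4$.

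Let the triple be hexagonal, and let $w_1,w_2\in W$ be distinct. Choose $t_i\in H_i$. Add to the hexagon a node $p$ adjacent to $H_0,H_2,H_4$, a node $q$ adjacent to $H_1,H_3,H_5$, and the edge $pq$. The graph remains bipartite and no two of the $H_i$ become adjacent, so their distances do not change. Place $w_1$ at $p$ and the rest of $W$ at $q$, and let $c$ be the graph distance. Put

$$F=\{w_1t_0,\ w_1t_2,\ w_1t_4,\ w_2t_1,\ w_2t_3,\ w_2t_5,\ w_1w_2\}.$$

By symmetry it is enough to consider $S\cap V=H_0\cup H_1\cup H_2$. Then $|\delta(S)\cap F|=5$ if $w_2\in S$ and $w_1\notin S$, and $|\delta(S)\cap F|=3$ in the other three cases. Thus (4) holds with $k=3$ and $c(F)=7$. □

**Corollary 8** *Let $f$ be a requirement function with a Steiner vertex $w$. Then $f$ has the parsimonious property if and only if every vertex is subadditive and the restriction of $f$ to $V\setminus\{w\}$ satisfies Condition T.*

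**Proof:** Both statements imply that $w$ is subadditive. By symmetry this gives $f(S\cup\{w\})=f(S)$ for all $S$. The restriction is then a requirement function, and $f$ arises from it by adding $w$. Apply Theorem 7(b). □

**Remarks:**

1. By Proposition 3, Theorem 7(a) contains Theorems 3 and 9 of [3] and Király's parsimony theorem. The examples of Section 2.1 show that the extension is strict. It remains strict if we ask for parsimony under every addition of Steiner vertices.

2. Parts (b) and (c) differ. The first example of Section 2.1 keeps the parsimonious property when one Steiner vertex is added and loses it when two are added. By part (c), a function that keeps it with two added Steiner vertices keeps it with any number.

3. Condition T is not necessary for the parsimony of $f$ itself. Let $V$ be the union of four disjoint pairs $K_1,\dots,K_4$. Let $f=3$ on the singleton cuts, $f=1$ on the three cuts $K_1\cup K_j$ with $j=2,3,4$, and $f=0$ on all other cuts.

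   In a reduction of this triple, the three weights would sum to at least 3, while any two sum to at most 2. All three would equal 1, leaving no room for another cut. So Condition T fails.

   Yet no $x$ is stuck at any vertex $v$. If $v$ had a single neighbor, the edge to it would carry more than 3 and could lie in no tight cut. If $v$ had several neighbors, every edge at $v$ would lie in a tight cut of requirement 1, giving $x(\delta(v))\le3$. By Lemma 4, $f$ has the parsimonious property.

## 4 Recognizing the parsimonious property

We now show that, unless P = NP, no efficiently testable criterion covers all functions without Steiner vertices. The input consists of $V$ and the list of all cuts of positive requirement, with their rational values.

**Theorem 9** *For inputs with a Steiner vertex, the parsimonious property can be decided in polynomial time. For general inputs the problem is coNP-complete, even if all vertices are subadditive.*

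**Proof:** For the first statement we use Corollary 8. Subadditivity needs checking only when $S\cup\{v\}$ is a side of a listed cut. By Proposition 3(i), reducibility needs checking only for triples of listed cuts. For such a triple, we must decide whether the polytope

$$\{y\ge0:\ \ell_y\le h,\ f(y)\ge f(\chi)\}$$

is a single point. Its dimension is bounded, and it suffices to maximize and minimize each coordinate.

By Lemma 4, failure of the property is certified by a vertex $v$, a set $N$, and a listed blocking set for each pair in $N$. One linear program checks whether some feasible $x$ makes these sets tight, has all neighbors of $v$ in $N$, and has $x(\delta(v))>f(v)$. So the problem is in coNP.

For hardness, let $G$ be a graph and let $k\ge5$. We may assume that $G$ has an isolated node $r$. Let $V$ consist of a vertex $v_0$ and disjoint pairs $K_a$, one for each node $a$ of $G$. Put $f=k-1$ on all singleton cuts. Put $f=2$ on the cuts $K_a\cup K_b$, where $ab$ is an edge of $G$, and call these the *edge cuts*. All other cuts have requirement zero. Every vertex is subadditive, since $f(v)=\max f$. We claim that some point is stuck if and only if $G$ has a clique of size $k$. By Lemma 4, this proves the theorem.

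Let $Q$ be a clique of size $k$, and choose $t_a\in K_a$ for every $a$. Define $x$ to be

- $k$ on the edge inside each $K_a$,
- $1$ on $v_0t_a$ for $a\in Q$,
- $2$ on $t_at_r$ for $a\notin Q\cup\{r\}$,

and zero elsewhere. This point is feasible, and $K_a\cup K_b$ is tight for all distinct $a,b\in Q$. Since $x(\delta(v_0))=k$, it is stuck at $v_0$.

Conversely, let $x$ be stuck at $v$, so that $x(\delta(v))>k-1\ge4$. Every edge at $v$ lies in a tight cut and hence carries at most $k-1$. So $|N|\ge2$. A set blocking two distinct neighbors has positive requirement, and it is neither a singleton nor $V\setminus\{v\}$. It is therefore a side of an edge cut. In particular, every neighbor is separated from $v$ by a tight edge cut.

Suppose that some tight edge cut $K_a\cup K_b$ has $v\in K_a$. No edge cut divides $K_a$, so $x(v,K_a\setminus\{v\})=0$. The edges from $v$ to the outside of $K_a\cup K_b$ carry at most 2. If $v$ has a neighbor in $K_b$, then a tight edge cut separates $v$ from all of $K_b$, so $x(v,K_b)\le2$. Altogether $x(\delta(v))\le4$, a contradiction.

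Thus every set that blocks two distinct neighbors has the form $K_a\cup K_b$. Let $Q=\{a:K_a\cap N\ne\emptyset\}$. The pairs $K_a$ with $a\in Q$ cover $N$. If $|Q|=1$, then $x(\delta(v))\le2$, which is impossible. For distinct $a,b\in Q$, the set $K_a\cup K_b$ must be a tight edge cut. Hence $Q$ is a clique and

$$x(v,K_a)+x(v,K_b)\le2.$$

Averaging over all such pairs gives $|Q|\ge x(\delta(v))>k-1$. □

**Remark:** Let $G$ be a $k$-clique together with an isolated node. The property then fails, but it is restored by setting any one of the $\binom k2$ edge cut requirements to zero. Without Steiner vertices, a failure can therefore depend on arbitrarily many cuts at once.

## 5 Applications

### 5.1 Nearly uniform requirements

For constant requirements, the parsimonious property says that the degree constraints of the Held–Karp relaxation can be dropped under metric costs [6]. This survives an arbitrary perturbation of the individual cut requirements, up to a sharp threshold.

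**Theorem 10** *Let $f$ be a requirement function with $3t\le f(S)\le4t$ for every cut $S$, where $t>0$. Then $f$ has the parsimonious property, and keeps it when one Steiner vertex is added. On the other hand, for every $|V|\ge5$ and $0<\varepsilon\le1$, some requirement function with values in $\{3,4+\varepsilon\}$ on the cuts does not have the property.*

**Proof:** For nonempty $S\not\ni v$ we have $f(S\cup\{v\})\le4t\le f(S)+f(v)$, so every vertex is subadditive. A tetrahedral triple has total requirement at most $12t$, and its four nonempty cells of equal parity have total requirement at least $12t$. By Proposition 3(iii), Condition T holds. Theorem 7(a) and (b) give the first statement.

For the second, choose distinct vertices $v,q_1,q_2,q_3,r$. Put $f=4+\varepsilon$ on the three cuts $\{v,q_i\}$ and $f=3$ on all other cuts. Let $R=V\setminus\{v,q_1,q_2,q_3\}$. Set $x_{vq_i}=1+\varepsilon$ and $x_{q_ir}=2-\varepsilon$. Give capacity 5 to the edges inside $R$ and capacity 0 to the remaining edges.

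Cuts that divide $R$ are covered. For any other cut, consider the side that avoids $R$, and let $j$ be the number of the $q_i$ in it. If this side avoids $v$, its capacity is $3j\ge3$. If it contains $v$, its capacity for $j=0,1,2,3$ is

$$3+3\varepsilon,\qquad4+\varepsilon,\qquad5-\varepsilon,\qquad6-3\varepsilon.$$

So $x$ is feasible, $x(\delta(v))>f(v)$, and the complements of the sets $\{v,q_i\}$ block all pairs of neighbors of $v$. Lemma 4 applies. □

The comparison of three cuts with four cells is the one behind the threshold $4/3$ in the theory of near-minimum cuts [7]. The first example of Section 2.1 shows that Theorem 10 includes functions that are not semi-skew-supermodular.

### 5.2 Integral edge splitting

Under a parity assumption, Lemma 4 turns fractional parsimony into an integral statement. With Theorem 7(a), the next result extends Corollaries 1 and 3 of [3] to all functions that satisfy Condition T.

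**Corollary 11** *Let $f$ be integer-valued and parsimonious on $D$. Let $x\in P_f(\emptyset)$ be integral, with $x(\delta(S))\equiv f(S)\pmod2$ for all $S$. Then a sequence of splittings by $\varepsilon=1$ at vertices of $D$ transforms $x$ into an integral point of $P_f(D)$. No metric cost increases along the way.*

**Proof:** Let $v\in D$ have $x(\delta(v))>f(v)$. By Lemma 4, some pair $u,u'\in N$ is unblocked. If $u=u'$ and $v$ has another neighbor $u''$, then $u,u''$ is unblocked as well, and we use that pair. If $u$ is the only neighbor, then $x_{vu}\ge f(v)+2\ge2$.

In all cases, splitting by 1 keeps $x$ nonnegative. Every cut that decreases is not tight, so by parity it has slack at least 2. Feasibility and parity are therefore preserved. Since $\sum_ex_e$ decreases, the process ends in $P_f(D)$. □
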